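\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dF}{d_{\M,\alpha}}
\newcommand{\dE}{\widehat{d}_{\M,\alpha}}
\newcommand{\hT}{\widetilde{h}_{\textrm{w$k$NN}}}
\newcommand{\hE}{\widehat{h}_{\textrm{w$k$NN}}}

\begin{document}

\begin{center}
{\bf\Large An Elementary Proof of the Risk Bounds for\\[4pt]
Classification via the Fermat Distance}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tan and Zang obtained exponential bounds on the excess risk within clusters of a weighted $k$-nearest neighbors (NN) classifier built on the true or the estimated Fermat distance. Their bound for the estimated distance rests on the uniform convergence of that estimator, a substantial result of first-passage percolation. We give a short, self-contained proof that uses no convergence theorem. One application of Hoeffding's inequality handles both classifiers. The estimated distance enters only through two bounds with crude constants, one proved by summing over all paths and the other by exhibiting a single path. The argument also improves the exponent of the pooled sample size. We further point out that the original minimal mass assumption has the wrong exponent when the power exceeds one. Our proof covers both the original statement and its correction.
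\end{abstract}
\textbf{Key words}: excess risk; first-moment method; first-passage percolation; nearest neighbors; semi-supervised learning.

\section{Introduction}

When labels are expensive, unlabeled observations can be used to learn a metric, and the few labeled ones can then vote according to that metric. \citet{TZ} carry out this program with the power-$\alpha$ Fermat distance on a $d$-dimensional manifold. With $n_\ell$ labeled observations among $n$, they bound the expected excess risk within clusters of a weighted $k$-NN classifier by
\begin{equation}\label{eq_TZ}
\exp\Big(-C\frac{n_\ell}{\log n_\ell}\Big)+\exp\Big(-\theta_\delta\, n^{\frac{1-\lambda}{d+2\alpha}}\Big),\qquad \frac{\alpha-1}{\alpha}<\lambda<1,
\end{equation}
for large $n_\ell$ and $n>N_\delta$, where the accuracy $\delta\asymp(k/n_\ell)^{2/d}$ varies with $n_\ell$. The second term is absent if the true distance is used, and the first is minimax optimal up to the logarithm.

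Their route to \eqref{eq_TZ} is to show that the estimated distance is uniformly close to the true one. However, a vote needs much less. It is correct with overwhelming probability as soon as the voters lie in a fixed small neighborhood of the query and their total weight is large. The voters need not be the true nearest neighbors, and their weights need not be close to the true weights. Hence we may lose constant factors in the distance, and the percolation limit becomes irrelevant. This observation leads to three contributions.
\begin{itemize}
\item We reduce both upper bounds to one lemma on weighted votes, valid for any dissimilarity computed from the covariates.
\item We replace the convergence theorem by two elementary estimates and prove both in full. Together with the lemma, they give \eqref{eq_TZ} with second term $\exp(-n^\beta)$ for any $\beta<1/(\alpha d)$, and with no parameter $\delta$.
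\item We allow any exponent in the minimal mass assumption. This is needed because the original exponent $d$ is incompatible with a bounded density when $\alpha>1$.
\end{itemize}

Section~\ref{sc_model} fixes the model and records the lower bound, and Section~\ref{sc_class} recalls the classifiers. Section~\ref{sc_upper} states the upper bounds, and Section~\ref{sc_dis} comments on them. Our three theorems carry the same numbers as their counterparts in \citet{TZ}. Complete proofs follow in the Supplementary Material at the end.

\subsection{Related Work}
The risk within clusters was studied by \citet{Rigollet}. The convergence of power-weighted shortest paths goes back to \citet{HN97,HN01} for Poisson processes. \citet{Hwang} extended it to samples on manifolds, using bounds on the edges of optimal paths, Talagrand's inequality and localization. \citet{Fernandez} passed from geodesic to Euclidean edge lengths and made the convergence uniform. Proposition~1 of \citet{TZ}, on which \eqref{eq_TZ} rests, is a corollary of that result. The companion work of \citet{TJZ} on functional data also goes through uniform consistency. We use none of these results. Our comparison with \citet{TZ} refers to the argument described in their main text, as we have not seen their supplement.

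The techniques below are classical. Combining a binomial tail bound with Hoeffding's inequality is the standard analysis of nearest neighbors; see \citet{CD}, which is closest to our proof of Theorem~\ref{theo_true}, and \citet{Samworth} for weighted rules. First-moment bounds over paths are familiar from branching processes \citep{Kingman} and lattice percolation \citep{Kesten}. Bounding a passage time by an explicit path appears in \citet{HN97,HN01}, and the truncation we apply to its cost is a standard device \citep{Nagaev}. Constant-factor bounds for the sample Fermat distance also appear in \citet[Lemma~3.2 of the arXiv version]{Groisman}, where they are deduced from the limit theorem. What we add is that such bounds suffice for classification, and that the versions needed have short direct proofs.

\section{Model and Lower Bound}\label{sc_model}

\subsection{Model and Data}
Let $\M\subset\mathbb{R}^D$ be a compact smooth $d$-dimensional submanifold with geodesic distance $d_\M$, and let $\|\cdot\|$ be the Euclidean norm. The pair $(X,Y)$ takes values in $\M\times\{0,1\}$, the covariate $X$ has density $f_X$, and $\eta(x)=P(Y=1\mid X=x)$. From $n$ independent copies $(X_i,Y_i)$ we observe all covariates and the first $n_\ell$ labels. For $\alpha\ge1$, the Fermat distance is
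\[
\dF(x,y)=\inf_\gamma\Big[\mu_{\alpha,d}\int_0^1\frac{\|\gamma'(t)\|}{f_X\{\gamma(t)\}^{(\alpha-1)/d}}\,dt\Big]^{1/\alpha},
\]
where $\gamma$ ranges over the $C^1$ paths in $\M$ from $x$ to $y$. The value of the percolation constant $\mu_{\alpha,d}>0$ plays no role here.

\subsection{Assumptions and Lower Bound}
A cluster is a closed set on which $f_X\ge\kappa>0$ and which contains the optimal path between any two of its points. Let $\T$ be the union of finitely many given clusters. We use the following assumptions.
\begin{itemize}
\item[(A1)] (Cluster Assumption) $|2\eta(x)-1|>\epsilon_0$ for $x\in\T$, where $0<\epsilon_0<1$.
\item[(A2)] (Lipschitz Condition) $|\eta(x)-\eta(y)|\le L\,\dF(x,y)$ for $x,y\in\M$.
\item[(A3)] (Minimal Mass Assumption with exponent $s>0$) $P\{\dF(X,x)\le t\}\ge c_0t^s$ for $x\in\T$ and $0<t\le t_0$.
\item[(A4)] (Bounded Density) $0<f_{\min}\le f_X\le f_{\max}<\infty$ on $\M$.
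\end{itemize}
\citet{TZ} assume (A1), (A2) and the mass bound $Cf_X(x)t^d$, which gives (A3) with $s=d$ and $c_0=C\kappa$. For the estimated distance they also assume that $f_X$ is smooth and positive, which gives (A4). Their bounds are uniform over a class of distributions, and we accordingly read the constants in the assumptions as common to the class.\footnote{Their wording lets $t_0$ depend on $x$. For a bounded density on a manifold without boundary, this adds no generality. If $\alpha>1$, even the pointwise condition fails, by Remark~\ref{rem_mass}. If $\alpha=1$, a cluster $T$ is star-shaped about each $x\in T$, so Bishop--Gromov comparison gives $\mathrm{vol}\{y\in T:d_\M(x,y)\le t\}\ge c\,\mathrm{vol}(T)t^d$ for $t\le1$. This is (A3) on the clusters of positive volume, and the other clusters carry no risk.} The constants in our upper bounds depend only on these, on $\M$ and $\alpha$, and on the constants implicit in the choice of $k$ and $\sigma$ below. The upper bounds therefore hold for the supremum over the class.

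Let $h^*(x)=\mathbf{1}\{\eta(x)>1/2\}$ and $\mathcal{R}_\T(h)=P\{Y\ne h(X),X\in\T\}$. The expected excess risk within clusters of a data-dependent classifier $h$ is
\begin{equation}\label{eq_risk}
\Ex(h)=E\{\mathcal{R}_\T(h)\}-\mathcal{R}_\T(h^*)=\int_\T|2\eta(x)-1|\,P\{h(x)\ne h^*(x)\}f_X(x)\,dx .
\end{equation}
For an upper bound, it thus suffices to control $P\{h(x)\ne h^*(x)\}$ uniformly over $x\in\T$. We include the lower bound so that the minimax statement is complete.

\begin{theo}\label{theo_lower}
Fix a marginal distribution of $X$ and $\epsilon\in(\epsilon_0,1)$. For every $n\ge n_\ell\ge1$ and every classifier $h$, at least one of the two distributions with $\eta\equiv(1\pm\epsilon)/2$ satisfies
\[
\Ex(h)\ge\frac{\epsilon}{2}\,P(X\in\T)\,(1-\epsilon)^{n_\ell}.
\]
\end{theo}

Section~\ref{pf_lower} contains the proof. Both distributions satisfy (A1) and (A2), and the other assumptions concern only the marginal. Taking any marginal from the class with $P(X\in\T)>0$ gives the minimax lower bound $C_1\exp(-C_2n_\ell)$.

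\section{Semi-supervised Classification}\label{sc_class}

\subsection{Estimation of Fermat Distance}
As in the theory of \citet{TZ}, we work with the complete graph. A \emph{path} from a query $x\in\M$ is a sequence $x_0=x,x_1,\ldots,x_m$ in which $x_1,\ldots,x_m$ are pooled sample points with distinct indices. The estimated distance is defined by
\[
\dE(X_i,x)^\alpha=n^{(\alpha-1)/d}\min\sum_{j=1}^m\|x_j-x_{j-1}\|^\alpha ,
\]
where the minimum is over paths from $x$ ending at $X_i$. Allowing repeated indices would not change the minimum.

\subsection{Weighted $k$-NN Classifier}
Let $\rho_1,\ldots,\rho_{n_\ell}\ge0$ be functions of $x,X_1,\ldots,X_n$. Let $I$ index the $k$ smallest of them, with ties broken independently of the labels. For $\sigma\in(0,\infty]$, put
\begin{equation}\label{eq_vote}
h(x)=\mathbf{1}\Big\{\sum_{i\in I}w_i(2Y_i-1)>0\Big\},\qquad w_i=e^{-\rho_i/\sigma}.
\end{equation}
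Normalizing the weights does not affect the vote. Hence $\rho_i=\dF(X_i,x)$ gives the oracle classifier $\hT$ of \citet{TZ}, and $\rho_i=\dE(X_i,x)$ gives their semi-supervised classifier $\hE$. Our bounds hold however a tied vote is decided.

\section{Upper Bounds}\label{sc_upper}
Throughout this section we take
\begin{equation}\label{eq_tuning}
k\asymp n_\ell/\log n_\ell,\qquad \sigma\ge c_1(k/n_\ell)^{1/s},
\end{equation}
for a constant $c_1>0$. With $s=d$, this includes the choice $\sigma\asymp(k/n_\ell)^{1/d}$ of \citet{TZ}.

\begin{theo}\label{theo_true}
Assume (A1)--(A3) and \eqref{eq_tuning}. There are $C>0$ and $N_{\ell0}$ such that, for $n_\ell>N_{\ell0}$,
\[
\Ex(\hT)\le\exp\Big(-C\frac{n_\ell}{\log n_\ell}\Big).
\]
\end{theo}

We prove this in Section~\ref{pf_true}. The same proof applies to $\hE$ once we know that far points do not appear near, and that near points do not appear far. The next proposition, proved in Section~\ref{pf_prop}, supplies these two facts.

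\begin{prop}\label{prop}
Assume (A4). There are $A,B,C,c>0$ such that the following hold for all $x\in\M$ and $n\ge1$.
\begin{itemize}
\item[(a)] For each $z>0$, with probability at least $1-\exp(-zn^{1/d})$,
\[
\|X_i-x\|\le A\,\dE(X_i,x)^\alpha+z\quad\text{for all } i\le n .
\]
\item[(b)] For each $t\in(0,1]$, with probability at least $1-Cn\exp(-ct\,n^{1/(\alpha d)})$,
\[
\dE(X_i,x)\le Bt\quad\text{for all $i\le n$ with }\dF(X_i,x)\le t .
\]
\end{itemize}
\end{prop}

\begin{theo}\label{theo_est}
Assume (A1)--(A4) and \eqref{eq_tuning}, and let $0<\beta<1/(\alpha d)$. There are $C>0$ and $N_{\ell0}=N_{\ell0}(\beta)$ such that, for $n\ge n_\ell>N_{\ell0}$,
\[
\Ex(\hE)\le\exp\Big(-C\frac{n_\ell}{\log n_\ell}\Big)+\exp(-n^\beta).
\]
\end{theo}

Section~\ref{pf_est} contains the proof. Since $1-\lambda<1/\alpha$ in \eqref{eq_TZ}, the choice $\beta=(1-\lambda)/(d+2\alpha)$ is allowed. Thus the case $s=d$ contains Theorem~3 of \citet{TZ}, with $\theta_\delta=1$ and no separate threshold $N_\delta$.

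\begin{rem}[The mass exponent]\label{rem_mass}
If $f_X$ is bounded above, then $\dF(x,y)^\alpha\ge c\|x-y\|$, so a Fermat ball of radius $t$ has mass $O(t^{\alpha d})$. For $\alpha>1$, this contradicts (A3) with $s=d$. Read literally, the hypotheses of Theorem~3 of \citet{TZ} therefore cannot all hold. Our proof makes no use of this defect, and it covers each of three natural corrections. In all three, only (A1), (A2) and (A4) are assumed.
\begin{itemize}
\item[(i)] \emph{Correct the exponent.} Under (A4), Assumption (A3) holds automatically with $s=\alpha d$; see \eqref{eq_geom}. Theorem~\ref{theo_est} then applies as stated.
\item[(ii)] \emph{Remove the root.} If $\dE^{\,\alpha}$ is used in the weights, which is the normalization of \citet{TJZ}, the same bound holds with the original $\sigma\asymp(k/n_\ell)^{1/d}$.
\item[(iii)] \emph{Only drop (A3).} With the original weights and the original $\sigma$, the bound holds with $(\log n_\ell)^\alpha$ in place of $\log n_\ell$.
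\end{itemize}
Variants (ii) and (iii) are verified at the end of Section~\ref{pf_est}.
\end{rem}

\section{Discussion}\label{sc_dis}
The risk bounds depend on the estimated Fermat distance only through its order of magnitude. We do not prove its consistency, which remains a deeper fact.

The proof also shows that the exponential rate comes from the margin in (A1) and the continuity in (A2), and is not specific to the metric. Under (A4), Lemma~\ref{lem} gives the rate of Theorem~\ref{theo_true} to the ordinary Euclidean $k$-NN classifier as well. Explaining the empirical advantage of the Fermat distance will therefore require a study of the constants, or of models in which the clusters approach each other as the sample grows. We have not treated sparse graphs.

\appendix
\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{theo_lower}}\label{pf_lower}
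We use Le Cam's two-point method \citep[Chapter~2]{Tsybakov}. Under either distribution, given the covariates, each label vector has probability at least $\{(1-\epsilon)/2\}^{n_\ell}$. So both laws of the data dominate $(1-\epsilon)^{n_\ell}Q$, where $Q$ is the law under which the labels are fair coins. The two Bayes classifiers are the constants $1$ and $0$. Hence, at each $x$, the two probabilities of $h(x)\ne h^*(x)$ sum to at least
\[
(1-\epsilon)^{n_\ell}\big[Q\{h(x)=0\}+Q\{h(x)=1\}\big]=(1-\epsilon)^{n_\ell}.
\]
By \eqref{eq_risk}, the two excess risks sum to at least $\epsilon P(X\in\T)(1-\epsilon)^{n_\ell}$. \qed

\section{Proof of Theorem~\ref{theo_true}}\label{pf_true}
Put $r=\epsilon_0/(4L)$.

\begin{lem}\label{lem}
Assume (A1) and (A2), and fix $x\in\T$ and $\tau>0$. Suppose that the covariates are such that
\begin{itemize}
\item[(i)] at least $k$ indices $i\le n_\ell$ have $\rho_i\le\tau$, and
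\item[(ii)] every such index has $\dF(X_i,x)\le r$.
\end{itemize}
Then the classifier \eqref{eq_vote}, with $W=\sum_{i\in I}w_i$, satisfies
\[
P\{h(x)\ne h^*(x)\mid X_1,\ldots,X_n\}\le\exp(-\epsilon_0^2W/8)\le\exp(-\epsilon_0^2ke^{-\tau/\sigma}/8).
\]
\end{lem}

\begin{proof}
By (i), every $i\in I$ has $\rho_i\le\tau$, so $W\ge ke^{-\tau/\sigma}$. Let $\xi_i=1$ if $Y_i=h^*(x)$ and $\xi_i=-1$ otherwise. Given the covariates and $I$, the $\xi_i$ with $i\in I$ are independent. By (A1), (A2) and (ii), their means are at least $\epsilon_0-2Lr=\epsilon_0/2$. An error requires $\sum_{i\in I}w_i\xi_i\le0$, a deviation of at least $\epsilon_0W/2$ below the mean. By the inequality of \citet{Hoeffding}, this has probability at most $\exp\{-(\epsilon_0W/2)^2/(2\sum_{i\in I}w_i^2)\}$. Finally, $\sum_{i\in I}w_i^2\le W$ because $w_i\le1$.
\end{proof}

Fix $x\in\T$ and set
\begin{equation}\label{eq_t}
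t=\{2k/(c_0n_\ell)\}^{1/s}\asymp(\log n_\ell)^{-1/s}.
\end{equation}
By \eqref{eq_tuning}, $t/\sigma$ is bounded, and $t\le\min(t_0,r,1)$ for large $n_\ell$. By (A3), the number of labeled points within Fermat distance $t$ of $x$ is binomial with mean $\mu\ge2k$. By Chernoff's bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence
\begin{equation}\label{eq_count}
P\big[\#\{i\le n_\ell:\dF(X_i,x)\le t\}<k\big]\le e^{-k/4}.
\end{equation}
Lemma~\ref{lem} with $\rho_i=\dF(X_i,x)$ and $\tau=t$ now gives $P\{\hT(x)\ne h^*(x)\}\le e^{-k/4}+e^{-ck}$ for a constant $c>0$. Since $k\asymp n_\ell/\log n_\ell$, the theorem follows from \eqref{eq_risk}. \qed

\section{Proof of Proposition~\ref{prop}}\label{pf_prop}
On a compact smooth submanifold, small geodesic and Euclidean balls of radius $u$ have volume of order $u^d$, uniformly in the center. So (A4) and the definition of $\dF$ give constants $a,b,\Lambda>0$ such that, for all $y\in\M$,
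\begin{equation}\label{eq_geom}
\begin{gathered}
P\{d_\M(X,y)<u\}\ge au^d\quad(0<u\le1),\qquad P(\|X-y\|\le u)\le bu^d\quad(u>0),\\
\Lambda^{-1}d_\M\le\dF^\alpha\le\Lambda d_\M .
\end{gathered}
\end{equation}

\paragraph{Part (a): a sum over all paths.}
Let $q=(2e\,b\,d!)^{1/d}$ and $A=(q+1)^\alpha$. The inequality $v\le1+v^\alpha$ at $v=(q+1)u$ reads $u-Au^\alpha\le1-qu$. Hence, for any $y\in\M$ and $U=n^{1/d}\|X-y\|$,
\begin{equation}\label{eq_step}
E\,e^{U-AU^\alpha}\le e\,E\,e^{-qU}=e\int_0^\infty qe^{-qu}P(U\le u)\,du\le\frac{e\,b\,d!}{nq^d}=\frac1{2n}.
\end{equation}
For a path $x_0=x,x_1,\ldots,x_m$, write $u_j=n^{1/d}\|x_j-x_{j-1}\|$, and define
\[
Z=\sum_{\text{paths from }x}\ \prod_{j=1}^m e^{u_j-Au_j^\alpha}.
\]
There are at most $n^m$ paths with $m$ steps. The points of each path have distinct indices, so they are independent. Integrating them out from last to first with \eqref{eq_step} gives $EZ\le\sum_{m\ge1}n^m(2n)^{-m}=1$.

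By Markov's inequality, $Z\le\exp(zn^{1/d})$ with probability at least $1-\exp(-zn^{1/d})$. On this event every path satisfies
\[
\sum_j u_j\le A\sum_j u_j^\alpha+zn^{1/d}.
\]
An optimal path to $X_i$ has $\sum_ju_j\ge n^{1/d}\|X_i-x\|$ and $\sum_ju_j^\alpha=n^{1/d}\dE(X_i,x)^\alpha$. Dividing by $n^{1/d}$ proves (a).

\paragraph{Part (b): one explicit path.}
Set
\[
\Delta=2\{4/(an)\}^{1/d},\qquad N=\lceil\Lambda t^\alpha/\Delta\rceil,\qquad G=N^{1/\alpha}\ge c\,t\,n^{1/(\alpha d)} .
\]
We may assume that $tn^{1/(\alpha d)}$ exceeds a large constant, since otherwise the claim is trivial for large $C$. Then $\Delta\le1$ and $N\Delta\le2\Lambda t^\alpha$.

Fix $i$ and condition on $X_i=y$, where $y\ne x$ and $\dF(y,x)\le t$. Mark points $y_0=x,y_1,\ldots,y_J=y$ at spacing $\Delta$ along a shortest curve in $\M$, the last spacing possibly being shorter. By \eqref{eq_geom}, $J\le N$. The open geodesic balls of radius $\Delta/2$ about $y_1,\ldots,y_{J-1}$ are disjoint, and each has mass at least $4/n$.

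To make these balls independent, extend the other $n-1$ covariates to an infinite i.i.d.\ sequence and keep its first $\nu$ terms, where $\nu$ is an independent Poisson variable of mean $n/2$. The kept points all belong to the sample unless $\nu\ge n$, and $P(\nu\ge n)\le2^{-n}E2^\nu\le e^{-n/6}$. They form a Poisson process, so the balls are empty independently, each with probability at most $e^{-2}$.

Walk from $x$ to $y$ through one kept point of each nonempty ball, in order. A step that advances the index by $g$ has length at most $(g+1)\Delta\le2g\Delta$. There are at most $N$ steps. Given the earlier advances, the next one exceeds $j$ only if the next $j$ balls are empty. The advances can therefore be coupled below i.i.d.\ geometric variables $g_1,\ldots,g_N$ with $P(g_1>j)=e^{-2j}$ for $j=0,1,\ldots$. When $\nu<n$, we obtain
\begin{equation}\label{eq_path}
\dE(y,x)^\alpha\le n^{(\alpha-1)/d}(2\Delta)^\alpha\sum_{j=1}^Ng_j^\alpha=C'\Delta\sum_{j=1}^Ng_j^\alpha ,
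\end{equation}
where $C'=2^\alpha(n^{1/d}\Delta)^{\alpha-1}$ does not depend on $n$.

It remains to bound this i.i.d.\ sum. Let $K=E(g_1^\alpha e^{g_1})<\infty$. If $g\le G$, then $v=Gg^\alpha/N=g(g/G)^{\alpha-1}\le g$, so $e^v\le1+ve^v\le1+ve^g$. Thus
\[
E\big[e^{Gg_1^\alpha/N}\mathbf{1}\{g_1\le G\}\big]\le1+KG/N\le e^{KG/N}.
\]
Applying Markov's inequality on the event $\max_jg_j\le G$ gives
\[
P\Big\{\sum_{j=1}^Ng_j^\alpha>(K+1)N\Big\}\le NP(g_1>G)+e^{-(K+1)G}e^{KG}\le G^\alpha e^{2-2G}+e^{-G}\le Ce^{-G}.
\]
So, outside an event of probability $Ce^{-G}+e^{-n/6}$, \eqref{eq_path} yields $\dE(y,x)^\alpha\le(Bt)^\alpha$ with $B^\alpha=2\Lambda C'(K+1)$. Both $G$ and $n$ are at least a constant times $tn^{1/(\alpha d)}$. Integrating over $y$ and taking a union bound over $i$ proves (b). \qed

\section{Proof of Theorem~\ref{theo_est}}\label{pf_est}
Since $\M$ is compact and embedded, $d_\M(x,y)\to0$ uniformly as $\|x-y\|\to0$. By \eqref{eq_geom}, there is thus a constant $z>0$ such that $\|x-y\|\le2z$ implies $\dF(x,y)\le r$ for $x,y\in\M$.

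Fix $x\in\T$, take $t$ from \eqref{eq_t}, and let $\rho_i=\dE(X_i,x)$ and $\tau=Bt$. Then $\tau/\sigma$ is bounded, and $A\tau^\alpha\le z$ for large $n_\ell$. Discard the exceptional events of \eqref{eq_count} and of Proposition~\ref{prop}. Both conditions of Lemma~\ref{lem} then hold:
\begin{itemize}
\item[(i)] at least $k$ labeled points have $\dF(X_i,x)\le t$, and by part (b) they have $\rho_i\le\tau$;
\item[(ii)] if $\rho_i\le\tau$, then $\|X_i-x\|\le A\tau^\alpha+z\le2z$ by part (a), so $\dF(X_i,x)\le r$.
\end{itemize}
Consequently,
\[
P\{\hE(x)\ne h^*(x)\}\le e^{-ck}+e^{-k/4}+\exp(-zn^{1/d})+Cn\exp(-ct\,n^{1/(\alpha d)}).
\]
For large $n_\ell$, the first two terms sum to at most $\exp(-c'n_\ell/\log n_\ell)$. Since $n\ge n_\ell$, \eqref{eq_t} shows that $t$ is at least a constant times $(\log n)^{-1/s}$. As $\beta<1/(\alpha d)$, the last two terms sum to at most $\exp(-n^\beta)$ once $n_\ell$, and hence $n$, is large. The theorem follows from \eqref{eq_risk}. \qed

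\paragraph{The variants in Remark~\ref{rem_mass}.}
Run the proof above with $s=\alpha d$. The set $I$ is the same in all variants, so only the lower bound on $W$ needs attention.

For (ii), use $\rho_i=\dE(X_i,x)^\alpha$ and $\tau=(Bt)^\alpha\asymp(k/n_\ell)^{1/d}$, so that $\tau/\sigma$ is again bounded.

For (iii), put $k'=c_0n_\ell\sigma^{\alpha d}/2\asymp n_\ell/(\log n_\ell)^\alpha$. Apply \eqref{eq_count} and part (b) a second time, with $(k',\sigma)$ in place of $(k,t)$. Outside a further event of probability $e^{-k'/4}+Cn\exp(-c\sigma n^{1/(\alpha d)})$, at least $k'$ labeled points have $\rho_i\le B\sigma$. Then $W\ge e^{-B}\min(k,k')$, and the first inequality of Lemma~\ref{lem} gives the claim.

\end{document}
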